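# Binary Optimization over Integral Polytopes within a Logarithmic Factor of the Worst-Case Relaxation Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for binary optimization, such as the MPEC method of Yuan and Ghanem, solve the convex relaxation repeatedly with a changing linear term. We ask whether a scheme of this kind can always round nearly as well as the relaxation permits. Let the objective be any convex Lipschitz function. Let the relaxed feasible set be any polytope with binary vertices and a linear optimization oracle. Let $\Gamma$ be the largest additive gap between the binary and relaxed optima, over all linear terms and bounded translations of the objective. We give a randomized multi-stage convex relaxation, running in expected polynomial time, whose output is binary, feasible, and within $O((\Gamma+\epsilon)\log n)$ of the relaxed optimum in expectation. A guarantee of this type was known for norms without side constraints. We also prove two lower bounds. Under a near-exponential hardness assumption for random subset sum, the factor $\log n$ cannot be lowered to $(\log n)^{1-\eta}$, even for convex quadratics on the box. If translations are left out of $\Gamma$, every algorithm making polynomially many value and subgradient queries loses a factor $\Omega(n/\log n)$.

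## 1 Introduction

We study the problem

$$\min_x\ f(x),\quad \text{s.t. } x\in Z:=\{-1,1\}^n\cap\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and possibly non-smooth, $\Omega$ is closed and convex, and $Z\neq\emptyset$. Its relaxation minimizes $f$ over $P:=[-1,1]^n\cap\Omega$.

Yuan and Ghanem [1] attack (1) by alternating minimization of $f(x)+\rho(n-\langle x,v\rangle)$ while $\rho$ grows. They report good results for bisection, segmentation, dense subgraphs and clustering. Their analysis concerns exactness of the penalty and stationarity. The quality of the point that a multi-stage convex relaxation returns is the first question they leave open.

Since (1) is NP-hard, this question needs a benchmark. We use the *worst-case relaxation gap*

$$\Gamma:=\sup_{\|b\|_\infty\le4,\ c\in\mathbb R^n}\Big(\min_{z\in Z}\,[f(z+b)-\langle c,z\rangle]-\min_{x\in P}\,[f(x+b)-\langle c,x\rangle]\Big). \tag{2}$$

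For a loss $f(x)=\phi(Ax-y)$, the supremum keeps $\phi$, $A$ and the constraints fixed, and varies the data $y$ and the linear costs. For a quadratic, translations can be absorbed into $c$. A separating hyperplane shows that $\Gamma=\infty$ unless $P=\operatorname{conv}Z$. We therefore assume throughout that $P=\operatorname{conv}Z$, and call such a polytope *integral*. This covers bisection and cardinality constraints, permutations, matchings and spanning trees.

A small $\Gamma$ says that a good binary point exists, but it gives no way to find one. This paper makes three contributions.

**(a)** For every convex Lipschitz $f$ and every integral $P$ with a linear optimization oracle, we find $z\in Z$ with $\mathbb Ef(z)\le\min_Pf+O((\Gamma+\epsilon)\log n)$ in expected polynomial time (Theorem 1). Thus any upper bound on $\Gamma$, even a non-constructive one, becomes an algorithmic guarantee at a logarithmic loss. The method keeps the form of the $x$-step of [1], but samples $v$ and never leaves a face it has accepted.

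**(b)** Under a hardness assumption for random subset sum, the exponent of the logarithm is optimal, already for convex quadratics on the box (Theorem 2).

**(c)** The translations in (2) are needed. Without them, an algorithm with polynomially many value and subgradient queries loses a factor $\Omega(n/\log n)$ (Theorem 3).

Section 2 reviews earlier work, Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Sections 5 and 6 discuss consequences and open questions. Volumes are taken in the dimension of the face under discussion, and $\|\cdot\|$ is the Euclidean norm. For a seminorm $R$, the hereditary discrepancy is $\operatorname{herdisc}(R)=\max_{S\subseteq[n]}\min_{\chi\in\{-1,1\}^S}R(\chi)$, where $\chi$ is extended by zero.

## 2 Related Work

Table 1 lists the closest results known to us.

**Table 1.** Rounding guarantees relative to the worst-case gap.

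| Method and reference | Objective | Feasible set | Factor |
|---|---|---|---|
| MPEC exact penalty [1] | convex | box $\cap\ \Omega$ | none given |
| SDP-guided walk [3] | $\ell_\infty$ norm, $m$ rows | box | $O(\log mn)$ |
| Iterated partial coloring [4] | any norm | box | $O(\log n)$ |
| This paper | any convex function | any integral polytope | $O(\log n)$ |

One line of work concerns algorithms. Lovász, Spencer and Vesztergombi [2] related rounding error on the box to hereditary discrepancy. Bansal [3] gave the first algorithm competitive with this benchmark. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [4] extended it to every norm, by combining Banaszczyk's volume lower bound with the partial coloring algorithm of Rothvoss [5]. Theirs is the closest earlier result. Eldan and Singh [6] obtained partial colorings by optimizing a random linear function. Bansal and Nagarajan [7] rounded over matroid polytopes with bounds on finitely many linear forms.

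We borrow the repeated halving and the use of volume from [4], and the random linear term from [6]. The arguments in [4–6] rely on the coordinate structure of the cube and on homogeneity of the objective. Lemmas 2 and 3 remove these two requirements.

A second line concerns hardness. Hereditary discrepancy in $\ell_\infty$ is NP-hard to approximate within a factor below 2 [8], and lattice assumptions give hardness for random discrepancy problems [9]. We know of no earlier super-constant hardness for rounding relative to Euclidean hereditary discrepancy. Our reduction uses a weighted tree, in the spirit of Hoffman's example in [2], together with the dual-attack idea of lattice cryptanalysis. The oracle lower bound uses the Gumbel-max identity (see [10]).

## 3 Proposed Optimization Algorithm

We first restate the gap in terms of unbiased rounding, and then give the algorithm.

### 3.1 Equivalent Reformulation

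**Lemma 1 (Unbiased form of the gap).** *$\Gamma$ is the least number with the following property. For all $x\in P$ and $\|b\|_\infty\le4$, there is a random $z\in Z$ with*

$$\mathbb Ez=x,\qquad \mathbb Ef(z+b)\le f(x+b)+\Gamma .$$

*Such a $z$ lies almost surely in every face that contains $x$.*

*Proof.* By linear programming duality, the least value of $\mathbb Ef(z+b)$ subject to $\mathbb Ez=x$ is

$$\max_c\Big\{\langle c,x\rangle+\min_{z\in Z}[f(z+b)-\langle c,z\rangle]\Big\}.$$

By (2), this is at most $f(x+b)+\Gamma$. Conversely, applying the property at the relaxed minimizer bounds the difference in (2). The last claim is the defining property of a face. ∎

On the box, the rounding of [2] clears the binary digits of $x$ one at a time, using a coloring of least discrepancy at each step. Giving each coloring a random global sign yields $\mathbb Ez=x$ and $R(z-x)\le2\operatorname{herdisc}(R)$. Hence, on the box,

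$$\Gamma\le2\operatorname{herdisc}(R)\ \text{ for } f=R(\cdot-x^0),\qquad \Gamma\le4\operatorname{herdisc}(R)^2\ \text{ for } f=R(\cdot-x^0)^2, \tag{3}$$

where the second bound is for Euclidean seminorms $R$.

### 3.2 Randomized Penalty Method

For a face $F$ of $P$ with direction space $W$, define

$$B_F:=\{v\in W:\ \langle v,x-y\rangle\le1\ \text{ for all }x,y\in F\}.$$

This is the polar body of $F-F$ in $W$.

> **Algorithm 1.** A randomized penalty method for (1).
>
> (S.0) Set $F=P$, $\rho=\epsilon$ and $\tilde f(x)=f(x)+\epsilon\|x\|^2/n$.
>
> (S.1) If $F$ is a single point, return it. Otherwise draw $v$ uniformly from $B_F$.
>
> (S.2) Compute $x=\arg\min_{x\in F}\ \tilde f(x)-\rho\langle v,x\rangle$.
>
> (S.3) Let $F'$ be the smallest face containing $x$. If $\dim F'\le\frac12\dim F$, accept the step and set $F=F'$. Otherwise reject it and double $\rho$.
>
> (S.4) Go to (S.1).

Three observations will be used.

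**(a) Initialization.** The quadratic term makes the minimizers unique. By Lemma 1, the gap of $\tilde f$ is at most $\Gamma+\epsilon$. Also $f(z)-\min_Pf\le\tilde f(z)-\min_P\tilde f$ for binary $z$.

**(b) The $v$-step.** Membership in $B_F$ is decided by two linear optimizations, so $B_F$ can be sampled efficiently.

**(c) The $x$-step.** The linear term varies by at most $\rho$ on $F$. Hence $\tilde f(x)\le\min_F\tilde f+\rho$.

**Theoretical Analysis.** We must show that steps are usually accepted once $\rho$ is a large constant multiple of the gap. Fix a face $F$ of dimension $k\ge1$ and identify its affine hull with $\mathbb R^k$. Let $G_F\subset\mathbb R^k$ be the compact set of all subgradients of the restricted function $f$ at points of $F$.

The next lemma, an inequality of Steiner type, shows that a small set of subgradients pushes most minimizers onto low-dimensional faces.

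**Lemma 2 (Dimension versus volume).** *Let $f$ be strongly convex. Let $x(c)$ minimize $f-\langle c,\cdot\rangle$ over $F$, and let $j(c)$ be the dimension of the smallest face containing $x(c)$. For every compact $U\subset\mathbb R^k$ and $t\ge0$,*

$$\int_U(1+t)^{j(c)}\,dc\ \le\ \operatorname{vol}(U+tG_F).$$

*Proof.* (i) Suppose first that $f$ is continuously differentiable. Define $T(c)=c+t\nabla f(x(c))$, so that $T(U)\subseteq U+tG_F$.

The functions $f-\langle c,\cdot\rangle$ and $(1+t)f-\langle T(c),\cdot\rangle$ have the same gradient at $x(c)$. So $x(c)$ is also the unique minimizer of the second function over $F$. Thus $T(c)$ determines $x(c)$, and then $c$. Hence $T$ is injective.

Fix a face $F'$ of $F$ with direction space $W'$ of dimension $j$. Write $c=(w,a)\in W'\times W'^\perp$. Let $\xi(w)$ minimize $f-\langle w,\cdot\rangle$ over the affine hull of $F'$. Then $\nabla f(\xi(w))=(w,\beta(w))$ for a continuous map $\beta$. On the Borel set of those $c$ for which $x(c)$ is in the relative interior of $F'$, we have $x(c)=\xi(w)$, and so

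$$T(w,a)=\big((1+t)w,\ a+t\beta(w)\big).$$

By Fubini's theorem this map multiplies volume by $(1+t)^j$. The images for different faces are disjoint, and summing over $F'$ proves the claim.

(ii) In general, apply (i) to the Moreau envelopes $f_\tau$ and let $\tau\to0$. The minimizers converge to $x(c)$. The dimension of the smallest face containing a point is lower semicontinuous, so Fatou's lemma handles the left side. Each gradient of $f_\tau$ on $F$ is a subgradient of $f$ at a point within $O(\tau)$ of $F$. These compact sets of subgradients decrease to $G_F$, which handles the right side. ∎

We next show that a small gap forces a small set of subgradients. We use three published inequalities in $\mathbb R^k$.

- Rogers and Shephard [11]: $\operatorname{vol}(F-F)\le4^k\operatorname{vol}F$ for a convex body $F$.
- Bourgain and Milman, with Kuperberg's constant [12]: $\operatorname{vol}D\cdot\operatorname{vol}D^\circ\ge\pi^k/k!\ge(\pi/k)^k$ for a symmetric convex body $D$.
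- Fathi [13]: if $\mu$ has mean zero and $\nu$ is any probability measure, then $W_2(\mu,\nu)^2\le2\operatorname{Ent}(\mu)+2\operatorname{Ent}(\nu)$, where $\operatorname{Ent}$ is relative entropy with respect to the standard Gaussian.

Expanding the squares in the last inequality gives the following. For bounded random vectors $X,Y$ with bounded densities and $\mathbb EX=0$, the differential entropies satisfy

$$\mathsf h(X)+\mathsf h(Y)\le k\ln(2\pi)+\sup_{\text{couplings}}\mathbb E\langle X,Y\rangle. \tag{4}$$

**Lemma 3 (Volume of the subgradients).** *Let $\gamma>0$ and $\gamma\ge\Gamma$. With $C=2100$,*

$$\operatorname{vol}(B_F+G_F/\gamma)\le C^k\operatorname{vol}B_F.$$

*Proof.* Scale $f$ so that $\gamma=1$, and put $D=F-F$. The face $F$ has at most $2^k$ vertices, because some $k$ coordinates determine a point of its affine hull. For $u\in F+D$, define the compact convex set

$$S_u=\{p\in\mathbb R^k:\ f(u+h)\ge f(u)+\langle p,h\rangle-2\ \text{ for all }h\in D\}.$$

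We measure the set of pairs $(u,p)$ with $p\in S_u$ in two ways. All translations used below lie in $2D\subseteq[-4,4]^n$.

(i) *Each $S_u$ is small.* Draw $x$ uniformly from $F$. Then draw a vertex $z$ by Lemma 1 with $b=u-x$. The admissible laws of $z$ form a correspondence with compact graph, so they can be chosen measurably in $x$.

The vector $h=z-x$ lies in $D$, has mean zero, and satisfies $\mathbb Ef(u+h)\le f(u)+1$. Summing over the possible values of $z$ shows that its density is at most $2^k/\operatorname{vol}F$. So $\mathsf h(h)\ge\ln(2^{-k}\operatorname{vol}F)$.

Let $p$ be uniform on $S_u$. Under every coupling,

$$\mathbb E\langle p,h\rangle\le\mathbb Ef(u+h)-f(u)+2\le3.$$

Applying (4) to $X=h$ and $Y=kp/3$ gives

$$\operatorname{vol}S_u\le(6\pi e/k)^k\,2^k/\operatorname{vol}F. \tag{5}$$

(ii) *Each $p\in B_F+G_F$ lies in many of the $S_u$.* Write $p=v+g$, where $v\in B_F$ and $g$ is a subgradient at $y\in F$. Let

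$$K=\{u\in F+D:\ f(u)\le f(y)+\langle g,u-y\rangle+1\}.$$

For $u\in K$ and $h\in D$,

$$f(u+h)\ge f(y)+\langle g,u+h-y\rangle\ge f(u)+\langle g,h\rangle-1\ge f(u)+\langle p,h\rangle-2.$$

So $p\in S_u$ for every $u\in K$.

Now take any $x\in F$ and apply Lemma 1 with $b=y-x$. It gives $\mathbb E[f(z+b)-f(y)-\langle g,z+b-y\rangle]\le1$, so $z+y-x\in K$ for some vertex $z$ of $F$. Thus $2^k$ translates of $-K$ cover $F$, and $\operatorname{vol}K\ge2^{-k}\operatorname{vol}F$.

(iii) The set $F+D$ lies in a translate of $2D$, so its volume is at most $8^k\operatorname{vol}F$. Fubini's theorem with (ii) and (5) gives

$$\operatorname{vol}(B_F+G_F)\le16^k\sup_u\operatorname{vol}S_u\le\frac{32^k(6\pi e/k)^k}{\operatorname{vol}F}.$$

Finally, $1/\operatorname{vol}F\le4^k/\operatorname{vol}D\le(4k/\pi)^k\operatorname{vol}B_F$. The resulting constant is $768e<2100$. ∎

**Theorem 1 (Solution quality and running time).** *Let $P=\operatorname{conv}Z$ be given by a linear optimization oracle. Let $f$ be convex, $L$-Lipschitz on $[-5,5]^n$, and given by a value oracle. For $0<\epsilon<1$, Algorithm 1 returns $z\in Z$ with*

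$$\mathbb Ef(z)\le\min_Pf+C_0\,(\Gamma+\epsilon)\log_2(2n),$$

*where $C_0$ is an absolute constant. It does not need to know $\Gamma$. It solves $O(\log(2n)+\log(2+\Gamma/\epsilon))$ convex subproblems in expectation, and it can be implemented in expected time polynomial in $n$, $\log(2+L)$ and $\log(1/\epsilon)$.*

*Proof.* Put $\gamma=\Gamma+\epsilon$ and consider a step on a face of dimension $k$. Apply Lemmas 2 and 3 to $\tilde f$, with $U=\rho B_F$ and $t=\rho/\gamma$. Conditionally on the past,

$$\mathbb E\,(1+\rho/\gamma)^{\dim F'}\le\frac{\operatorname{vol}(B_F+G_F/\gamma)}{\operatorname{vol}B_F}\le C^k.$$

By Markov's inequality, the step is rejected with probability at most $(C\sqrt{\gamma/\rho})^k$.

Let $\rho^*\le200C^2\gamma$ be the first number $2^i\epsilon$ that is at least $100C^2\gamma$. We use only the following two facts, which leave room for numerical error.

1. If $\rho\ge\rho^*$, a step in dimension $k$ is rejected with conditional probability at most $5^{-k}$.
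2. An accepted step raises $\min_F\tilde f$ by at most $2\rho$.

The steps taken at one value of $\rho$ have distinct dimensions. So each value $\rho\ge\rho^*$, once reached, is doubled with probability at most $\sum_{k\ge1}5^{-k}=1/4$. The final value of $\rho$ therefore has expectation at most $\rho^*\sum_{i\ge0}2^i4^{-i}=2\rho^*$. The expected number of rejections is $\log_2(\rho^*/\epsilon)+O(1)$ at most.

At most $\log_2(2n)$ steps are accepted before $F$ is a vertex. With observation (a), this gives the bound with $C_0=800C^2$. Lemma 1 gives $\Gamma\le2L\sqrt n$, and Appendix A implements each step in polynomial time while preserving facts 1 and 2. ∎

## 4 Lower Bounds

In this section $P=[-1,1]^n$.

### 4.1 The Logarithmic Factor

In *random subset sum*, let $\ell=20d\lceil\log_2d\rceil$. Draw $a_1,\dots,a_d$ uniformly modulo $2^\ell$ and $s$ uniformly from $\{0,1\}^d$. The task is to recover $s$ from the $a_i$ and $\sum_ia_is_i\bmod2^\ell$. The fastest method we know of takes time $2^{O(d/\log\log d)}$ [14].

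**Assumption SS.** There is no $\delta>0$ for which this problem can be solved, for all large $d$, in time $2^{d^{1-\delta}}$ with probability at least $2^{-d^{1-\delta}}$.

Fix $0<\kappa<1/5$ and let $d$ be large. Put

$$k=\lceil d^{1-\kappa}\rceil,\qquad q=2^{\lfloor\ell/k\rfloor},\qquad r=\lceil100d/k\rceil,\qquad m=rd.$$

Then $q^k\ge d^{19d}$ and $q\le m^{r/5}$. Let column $i$ of $A\in\{0,\dots,q-1\}^{k\times d}$ hold the lowest $k$ base-$q$ digits of $a_i$, so that $A$ is uniform. Define

$$Q=(I+16d^2A^TA)^{-1},\qquad \|w\|_Q^2=w^TQw.$$

We have $\|w\|_Q\le\|w\|\le5d^2q\|w\|_Q$. The distance from $w$ to the row space of $A$ is at most $\|w\|_Q$.

**Lemma 4 (Robust covering).** *With probability $1-o(1)$, the matrix $A$ has the following property. For every $T\subseteq[d]$ with $|T|\ge d-k/2$ and every $w\in\mathbb R^T$, some $y\in2\mathbb Z^T$ satisfies $\|w+y\|_Q\le1$.*

*Proof.* By Banaszczyk's transference theorem [15], the covering radius of a lattice times the length of a shortest nonzero dual vector is at most half the dimension. So it suffices to show that every nonzero dual vector of $(\mathbb Z^T,\|\cdot\|_Q)$ has length at least $d$.

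The squared dual length of $\lambda\in\mathbb Z^T$ is the minimum of $\|\bar\lambda\|^2+16d^2\|A\bar\lambda\|^2$ over all extensions $\bar\lambda\in\mathbb R^d$. If this is below $d^2$, then $\|\lambda\|<d$ and $A\lambda$ is within $1/4$ of the span of the columns outside $T$.

Fix $T$, $\lambda$ and an index $i$ with $\lambda_i\ne0$, and condition on all columns except column $i$. That column must then lie within $1/4$ of a fixed affine space of dimension at most $k/2$. The projections of the admissible columns onto this space are $1/2$-separated and have diameter at most $q\sqrt k$. So there are at most $(5q\sqrt k)^{k/2}$ of them. A union bound gives failure probability at most $2^d(2d+1)^d(5\sqrt k/q)^{k/2}=o(1)$. ∎

Take the complete $m$-ary tree of depth $k$. Its $n=m^k$ leaves are the variables. A node $u$ at depth $j$ has weight $\omega(u)=m^{-j}$, and its *value* $x(u)$ is the sum of the variables below it. Call the first $d$ children of a node *active* and the others *spare*. Let $w_u(x)\in\mathbb R^d$ list the values of the active children of $u$. Define a Euclidean seminorm by

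$$R(x)^2=\frac1d\sum_{u\text{ internal}}\omega(u)\,\|w_u(x)\|_Q^2.$$

An alternating coloring pays at most 1 per level, and so at most $k$ in total. The next lemma shows that much better colorings exist when $\kappa$ is small.

**Lemma 5 (Small hereditary discrepancy).** *If $A$ has the property in Lemma 4, then $\operatorname{herdisc}(R)^2=O(r^3)$.*

*Proof.* Fix a set $S$ of leaves. Put $H=7d^4q$, so that $H\le m^r/2$ and $k^2H^2\le m^r$.

A node is *live* if it has a leaf in $S$, and *dead* otherwise. A node is *open* if $r$ successive steps to spare children lead from it to some node with at least $H$ leaves in $S$. Fix one such descendant as its *sink*. Let $\nu(u)$ be the number of children of $u$ that are not open, and call $u$ *good* if $\nu(u)<k/2$.

(i) *The coloring.* Color $S$ alternately from left to right. This coloring $\chi_0$ gives every node a value in $\{-1,0,1\}$.

For each good $u$, let $T$ be its set of open active children. Take $y$ from Lemma 4 for the restriction of $w_u(\chi_0)$ to $T$. Then $\|y\|_1\le6d^3q$. For each $i\in T$, add $y_i$ to the value of every node on the path from child $i$ to its sink. Choose one open spare child of $u$, and add $-\sum_iy_i$ along the path from it to its sink.

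Prune the tree below the topmost sinks that were used. In the pruned tree, each internal value is still the sum of the values of the children. No parity has changed, and no original leaf has changed its value. A remaining sink has absolute value $\sigma\le1+6d^4q<H$. Realize this value by giving $\sigma$ of its leaves in $S$ the required sign and coloring the others alternately. This defines a coloring $\chi$ of $S$.

(ii) *Nodes at or below a used sink.* All values there are at most $H$ in absolute value. A good node $u$ uses at most $d+1\le m$ sinks, each of weight $\omega(u)m^{-r-1}$. So the used sinks have total weight at most $km^{-r}$. These nodes contribute at most $k^2H^2m^{-r}\le1$ to $R(\chi)^2$.

(iii) *Other internal nodes.* A path that contains such a node $u$ leaves it through a spare child. Hence $w_u(\chi)=w_u(\chi_0)+y$ if $u$ is good, and $w_u(\chi)=w_u(\chi_0)$ otherwise. In the first case $\|w_u(\chi)\|_Q\le1+\sqrt{\nu(u)}$. In the second, $\|w_u(\chi)\|_Q^2\le d$ and $\nu(u)\ge k/2$. In both cases

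$$\tfrac1d\|w_u(\chi)\|_Q^2\le2/d+2\nu(u)/k.$$

Dead nodes contribute nothing.

(iv) *Summation.* Extend the tree below depth $k$ by dead nodes. Consider a node that is not open. A fraction $(1-1/r)^r\ge1/4$ of its descendants $r$ levels down are reached through spare children only. Each of these has fewer than $m^r/2$ leaves in $S$. So at least $1/8$ of its descendants $2r$ levels down are dead.

Let $\theta_j\le1$ be the total weight of the live nodes at depth $j$. Then

$$\sum_{u\text{ live at depth }j}\omega(u)\,\frac{\nu(u)}{8m}\le\theta_j-\theta_{j+2r+1}.$$

The right sides sum over $j$ to at most $2r+1$. Since $m/k\le r^2$,

$$R(\chi)^2\le1+2k/d+16m(2r+1)/k=O(r^3).\qquad∎$$

**Theorem 2 (Near-optimality of the factor).** *Suppose Assumption SS holds, and let $0<\eta<1$. No randomized polynomial-time algorithm finds, for every rational convex quadratic $f$, a point $z\in\{-1,1\}^n$ with*

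$$\mathbb Ef(z)\le\min_{[-1,1]^n}f+O\big((\log n)^{1-\eta}\big)(\Gamma+1).$$

*Proof.* Suppose such an algorithm exists, and take $\kappa=\eta/5$.

(i) *Short vectors of prescribed parity.* Given a uniform $p\in\{0,1\}^d$, choose an internal node $u$ with probability $\omega(u)/k$. Choose $x^0\in\{0,1\}^n$ uniformly subject to $w_u(\mathbf 1-x^0)\equiv p\pmod2$. Then $x^0$ is uniform and independent of $u$.

Run the algorithm on $f=R(\cdot-x^0)^2$, whose relaxed optimum is zero, and put $w=w_u(z-x^0)$. This is an integer vector with $w\equiv p\pmod2$. If $A$ has the property in Lemma 4, then (3) and Lemma 5 give

$$\mathbb E\|w\|_Q^2=\frac dk\,\mathbb Ef(z)=O\Big(\frac dk(k\log m)^{1-\eta}r^3\Big)\le\Lambda,\qquad\text{where }\Lambda=O(d^{1-\kappa}\log d).$$

Write $w=A^T\vartheta+\zeta_0$ with $\zeta_0\in\ker A$. For such $A$, we have $\|\zeta_0\|^2\le2\Lambda$ with probability at least $1/2$. Let $\bar\zeta$ be an integer vector nearest to $\zeta_0$, and put $\zeta=\zeta_0-\bar\zeta$. When $\|\zeta_0\|^2\le2\Lambda$, the vector $\bar\zeta$ has at most $8\Lambda$ nonzero entries, and $\|\zeta\|^2\le2\Lambda$. Always $\|\zeta\|_\infty\le1/2$.

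(ii) *Predicting parities of $s$.* Suppose we are given $A$, the integer vector $As$, and a uniform $g\in\{0,1\}^d$. Draw $\xi$ uniformly among the $0/1$ vectors with at most $8\Lambda$ ones. Run (i) with $p\equiv g+\xi$, which is uniform and independent of $\xi$.

Call the run successful if $\|\zeta_0\|^2\le2\Lambda$ and $\bar\zeta\equiv\xi\pmod2$. Averaged over $A$, this has probability at least $\frac14(d+1)^{-8\Lambda}$. On success, output a random sign with mean

$$\cos\big(\pi\langle\vartheta,As\rangle+\tfrac\pi2\langle\zeta,\mathbf 1\rangle\big).$$

Otherwise output a fair sign.

On success, $A^T\vartheta+\zeta=w-\bar\zeta$ is an integer vector congruent to $g$. The secret $s$ is independent of $A$, $g$ and the run. So the conditional correlation of the output with $(-1)^{\langle g,s\rangle}$ is

$$\mathbb E_s\cos\big(\pi\langle\zeta,\tfrac12\mathbf 1-s\rangle\big)=\prod_i\cos(\pi\zeta_i/2)\ge2^{-2\|\zeta\|^2}\ge2^{-4\Lambda}.$$

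The overall correlation is therefore at least some $\alpha=2^{-O(\Lambda\log d)}$. One prediction takes time $n^{O(1)}=2^{O(k\log d)}$.

(iii) *Recovering $s$.* By the Goldreich–Levin theorem [16], a predictor with correlation $\alpha$ lets us recover $s$ from $(A,As)$ with probability $(\alpha/d)^{O(1)}$, using $(d/\alpha)^{O(1)}$ calls. The vector $As$ is determined by the subset sum and the $k$ carries of the base-$q$ addition. Each carry lies in $\{0,\dots,d-1\}$, so we guess them all with probability $d^{-k}$.

The running time and the inverse success probability are both $2^{O(d^{1-\kappa}\log^2d)}$. This contradicts Assumption SS with $\delta=\eta/6$. ∎

### 4.2 The Role of Translations

Let $\Gamma_0$ be the gap (2) with $b=0$ only.

**Theorem 3 (Linear terms alone do not suffice).** *Let $n$ be large. Consider any randomized algorithm that makes at most $N$ value and subgradient queries and outputs $z\in\{-1,1\}^n$. There is a convex $2n^{3/2}$-Lipschitz function $f$ with $\Gamma_0=O(\log((N+1)n))$ on which, with probability at least $3/4$,*

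$$f(z)\ge\min_{[-1,1]^n}f+n\ln2-1.$$

*Proof.* Let $X_z$, for $z\in\{-1,1\}^n$, be independent exponential variables of mean one. Put $\tau=\ln(8N+8)$. On $M=[-2n,2n]^n$ define

$$\psi_0(p)=\tau+\sum_i\ln(2\cosh p_i),\qquad\psi_1(p)=\max_z\,[\langle p,z\rangle-\ln X_z].$$

Let $f(x)=\max_{p\in M}[\langle p,x\rangle-\max\{\psi_0(p),\psi_1(p)\}]$. Define $f_0$ in the same way from $\psi_0$ alone. A minimum of independent exponential variables is exponential, so for each fixed $p$ the variable $\exp(\psi_0(p)-\tau-\psi_1(p))$ is exponential with mean one.

(i) *The algorithm sees only $f_0$.* Fix $x$, and let $p$ be the unique maximizer defining $f_0(x)$. Except with probability $e^{-\tau}$, we have $\psi_1(p)<\psi_0(p)$. In that case $f$ and $f_0$ have the same value and gradient at $x$.

Apply this to the queries and the output of a run on $f_0$. With probability at least $7/8$, the run on $f$ is identical and $f(z)=f_0(z)$. Taking $p=2nz$ gives $f_0(z)\ge-\tau-1$. On the other hand, $f(0)\le f_0(0)=-\tau-n\ln2$.

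(ii) *The gap is small.* By union bounds, with probability at least $7/8$, all $|\ln X_z|<2n$ and $\psi_0-\psi_1\le\tau+2\ln n$ on the grid $M\cap\frac1n\mathbb Z^n$. Both functions are 1-Lipschitz in $\ell_1$, so then $\psi_0-\psi_1\le\tau+2\ln n+1$ on all of $M$.

Given $c$, let $p$ be its projection onto $M$, and let $z$ attain $\psi_1(p)$. Whenever $|p_i|=2n$, the sign $z_i$ agrees with $p_i$. Hence $\langle c-p,z\rangle=\|c-p\|_1$. Since $f(z)\le\ln X_z$,

$$f(z)-\langle c,z\rangle\le-\psi_1(p)-\|c-p\|_1.$$

Every $x$ in the box satisfies $f(x)-\langle c,x\rangle\ge-\max\{\psi_0(p),\psi_1(p)\}-\|c-p\|_1$. Therefore $\Gamma_0\le\tau+2\ln n+1$.

The events in (i) and (ii) hold together with probability at least $3/4$. Averaging yields a fixed $f$ as claimed. ∎

## 5 Discussions

**Matroid constraints.** The side constraints in the experiments of [1] are balance, cardinality, fixed labels, and one label per vertex. Each describes the bases of a matroid. For such constraints, the gap of the unconstrained problem already controls the algorithm.

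**Corollary 1.** *In the setting of Theorem 1, let $P$ be a matroid base polytope in $\pm1$ coordinates, and let $\Gamma_\square$ be the gap of $f$ on the whole box. Algorithm 1 returns a base $z$ with $\mathbb Ef(z)\le\min_Pf+O((\Gamma_\square+\epsilon)\log(2n))$.*

*Proof.* Each edge of $P$ changes two coordinates. So a $k$-dimensional face $F$ lies in a face $F^\square$ of the box of dimension at most $2k$. Put $\gamma=\Gamma_\square+\epsilon$ and take subgradients of $\tilde f$.

By Lemma 3, a maximal family of disjoint translates of $B_{F^\square}$ with centers in $G_{F^\square}/\gamma$ has at most $C^{2k}$ members. Hence $C^{2k}$ translates of $2B_{F^\square}$ cover $G_{F^\square}/\gamma$. Orthogonal projection onto the direction space of $F$ maps $B_{F^\square}$ into $B_F$, and maps $G_{F^\square}$ onto a superset of $G_F$. Thus $\operatorname{vol}(B_F+G_F/\gamma)\le(3C^2)^k\operatorname{vol}B_F$. The proof of Theorem 1 now applies with $3C^2$ in place of $C$. ∎

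By (3), for every norm $R$, any fractional spanning tree therefore lies within $O(\log n)\operatorname{herdisc}(R)$ of a spanning tree. The algorithm finds such a tree, up to the $\epsilon$ term.

**Discrepancy minimization.** For a norm on the box, Theorem 1 and (3) recover the $O(\log n)$ bound of [4]. For a Euclidean norm, applying them to the square gives the factor $O(\sqrt{\log n})$. In the proof of Theorem 2 it is enough to color the zero set of $x^0$. Hence, under Assumption SS, no polynomial-time algorithm always finds a coloring whose Euclidean discrepancy is $O((\log n)^{1/2-\eta})$ times the hereditary discrepancy.

**Scope.** Theorem 1 concerns Algorithm 1, and says nothing about the deterministic update $v=\sqrt n\,x/\|x\|$ of [1]. The guarantee is additive, so it is informative only when $\Gamma$ is small on the scale of the objective. The constant $C_0$ is large, and we make no claim about practical performance.

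## 6 Conclusions and Future Work

A multi-stage convex relaxation with a sampled linear term rounds every convex Lipschitz objective, over every integral polytope with a linear optimization oracle, to within $O(\log n)$ times the gap (2), up to an arbitrarily small additive term. Translations cannot be removed from the benchmark in the oracle model. Under Assumption SS, the exponent of the logarithm cannot be reduced.

Two questions remain. **(i)** Can the $v$-step be derandomized? **(ii)** Can the lower bound be raised to $\Omega(\log n)$, or be based on a weaker assumption?

## Appendix A: Finite Precision

We use standard consequences of the ellipsoid method [17, Chapters 4 and 6]. With a linear optimization oracle for $P$, one can do the following in polynomial time:

- compute the affine hull of the smallest face containing a rational point $x$, which equals the affine hull of $P\cap(2x-P)$;
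- optimize linear functions exactly, and convex functions approximately, over that face;
- write a rational point as a convex combination of at most $n+1$ vertices.

We store each face as a list of at most $n+1$ vertices whose average lies in its relative interior. So bit lengths do not grow between steps.

The body $B_F$ contains a ball of radius $1/(2\sqrt n)$ about the origin and lies in one of radius $2^{\operatorname{poly}(n)}$. It can therefore be sampled in polynomial time within total variation distance $10^{-n}$ [18]. For $\rho\ge\rho^*$, the probability that the exact minimizer $x$ fails the test in (S.3) is then at most $10^{-k}+10^{-n}\le5^{-k}$.

The facets of $P$ are defined by integer inequalities whose normals have length at most some $\Delta=2^{\operatorname{poly}(n)}$. Fix $0<\tau<1/(2n+2)$. By strong convexity, polynomially many bits of $v$ and of the objective suffice to compute a rational $\tilde x\in F$ with $\|\tilde x-x\|<\tau/\Delta$. Decompose $\tilde x$ into at most $n+1$ vertices, and discard those of weight below $\tau$. Let $F'$ be the smallest face containing the rest.

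Suppose a remaining vertex missed a facet that contains $x$. The corresponding inequality would have slack at least $\tau$ at $\tilde x$, which contradicts $\|\tilde x-x\|<\tau/\Delta$. So $F'$ lies inside the smallest face containing $x$, and fact 1 holds.

The face $F'$ also contains a point within $O(n^{3/2}\tau)$ of $x$. Taking $\tau$ to be a sufficiently small constant multiple of $\epsilon/((L+2)n^{3/2})$ gives

$$\min_{F'}\tilde f\le\tilde f(x)+\epsilon\le\min_F\tilde f+2\rho,$$

which is fact 2.
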